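# Oracle and Minimax Properties of Sparse Functional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L^1$ penalty creates zero regions in a smoothed functional discriminant. Experience with the lasso suggests that finding the correct regions should require an irrepresentable condition and a loss of efficiency. We show that neither is needed for Gaussian curves with a common, possibly non-stationary, covariance of Matérn type, when selection errors are measured by their length. Suppose that the true discriminant has Hölder smoothness in a specified range, is non-zero on finitely many intervals, and grows at least polynomially away from its zeros. With suitable tuning, the convex estimator recovers its sign outside a set of polynomially small length, and classifies, to first order, as well as an oracle that knows the domain. If the positive and negative parts are separated and the growth and Hölder exponents agree, a single fit attains the minimax rate for classification and, up to logarithms, the minimax rate for the domain. We determine, up to logarithms, the smallest penalty that produces zero regions. We also prove that suitably tuned fits have vanishing falsely selected length when the discriminant is only a distribution supported in the interior, which allows points of impact and perfect classification.

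## 1 Introduction

Let $X$ be a curve on $\mathcal I=[0,1]$, drawn from one of two Gaussian groups with mean difference $\delta$ and common covariance operator $\Gamma$. If $\Gamma\beta_0=\delta$ has a solution, the Bayes rule thresholds the score
$$\int_{\mathcal I}X(t)\beta_0(t)\,dt .$$
The set $S$ on which $\beta_0\ne0$ then tells us which part of the curve is needed for classification. The equation need not have a square integrable solution, and the groups may even be perfectly separable (Delaigle and Hall, 2012; Berrendero et al., 2018).

Park, Ahn and Jeon (2022) proposed to estimate the discriminant by minimizing
$$J_n(\beta)=\tfrac12\langle\Gamma_n\beta,\beta\rangle-\langle\delta_n,\beta\rangle+\lambda\|\beta\|_1+\tfrac\eta2\|\beta'\|_2^2, \tag{1}$$
where $\delta_n$ and $\Gamma_n$ estimate $\delta$ and $\Gamma$. They described the thresholding behaviour of the minimizer $\hat\beta$ and studied the convergence of its error to the Bayes error. Their aim was an interpretable classifier that loses no accuracy. Their theory does not say whether the selected domain is close to $S$, or how much accuracy the selection costs.

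The finite-dimensional analogy is discouraging. Sign consistency of the lasso essentially requires the irrepresentable condition (Zhao and Yu, 2006), and the lasso lacks the oracle property of Fan and Li (2001); see Zou (2006). Neighbouring values of a curve are almost perfectly correlated, so the functional problem looks worse.

Work on zero regions in functional regression, following James et al. (2009), has largely taken the routes suggested by this analogy. Zhou et al. (2013) use two stages, and Lin et al. (2017) use a non-convex penalty. Centofanti et al. (2022) keep an $L^1$ penalty and assume an irrepresentable condition. Hall and Hooker (2016) and Kraus and Stefanucci (2019) search over intervals, while Zhu et al. (2026) prove selection consistency for a Bayesian procedure.

The closest analysis of a continuous $L^1$ penalty is that of Koltchinskii and Minsker (2014). They use smooth subgradients to bound the prediction error and the mass of the population solution away from the support. Small mass does not imply a small selected domain. Support results for deconvolution (Duval and Peyré, 2015) concern finitely many spikes. Minimax prediction without domain selection is studied by Cai and Yuan (2012) and Gadat et al. (2020).

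In this work we show that the minimizer of (1) needs no reweighting, thresholding or refitting. For Gaussian curves of finite smoothness, and under smoothness and growth conditions on $\beta_0$, Theorem 1 bounds both the length of the set of sign errors and the distance to the oracle estimator. The covariance may violate the irrepresentable condition by an arbitrarily large factor. Theorem 2 shows that the classification rate is minimax. It shows the same for the domain rate, up to logarithms, when the signs are separated and the growth and smoothness exponents agree. Theorem 3 controls false selection when $\beta_0$ is merely a distribution supported inside $(0,1)$.

The proofs use sampling error as a source of sparsity. Where $\hat\beta$ is small but positive, the residual $\delta_n-\Gamma_n\hat\beta$ must stay near its upper level $\lambda$. Outside $S$, this residual is a rough Gaussian path plus a smoother, data-dependent correction. We show that every correction of moderate Sobolev norm leaves such a path near its maximum only on a very small set.

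## 2 Methodology

### 2.1 The sampling model

We observe $n$ independent, complete Gaussian curves from each group. Let $\delta_n$ be the difference of the sample means, $\bar X$ their average, and $\Gamma_n$ the pooled sample covariance with divisor $2n-2$. These three statistics are independent.

Write $\|\cdot\|_p$ for Lebesgue norms, $\|\cdot\|_{(s)}$ for the norm of the Sobolev space $H^s(\mathbb R)$, and $|\cdot|$ for Lebesgue measure. Put $\|u\|_\Gamma^2=\langle\Gamma u,u\rangle$. In norms of negative order, functions on $\mathcal I$ are extended by zero.

We describe the covariance through a local spectral density. Let $\Sigma^\theta$ be the class of smooth symbols with $|\partial_t^i\partial_\omega^jp(t,\omega)|\le C_{ij}(1+|\omega|)^{\theta-j}$ for all $i,j$, and let
$$\mathrm{Op}(p)u(t)=(2\pi)^{-1}\int e^{it\omega}p(t,\omega)\hat u(\omega)\,d\omega .$$

**Assumption 1.** Let $\nu>0$ and $r=\nu+1/2$. The covariance function $\gamma$ is the restriction to $\mathcal I^2$ of the real symmetric kernel of an operator $T=\mathrm{Op}(p+p_1)$. Here $p\in\Sigma^{-2r}$ is real and even in $\omega$, and $p_1\in\Sigma^{-2r-1}$. For some $c>0$,
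$$p(t,\omega)\ge c(1+|\omega|)^{-2r},\qquad \langle Tu,u\rangle\ge c\|u\|_{(-r)}^2\quad\text{for all }u\in L^2(\mathbb R).$$

Every Matérn covariance qualifies, with its usual smoothness parameter $\nu$. Section 3 gives non-stationary examples.

### 2.2 The regularized classifier and its oracle

Throughout, fix $m$ with $1<m\le\nu+2$ and put
$$h=n^{-1/(2m+2\nu+2)},\qquad \eta=h^{2\nu+3},\qquad L=\log n. \tag{2}$$
The number $h$ is the effective bandwidth of the roughness penalty. Let $\hat\beta$ minimize (1) over $H^1(\mathcal I)$, and let $\hat S=\{t:\hat\beta(t)\ne0\}$.

The oracle estimator $\hat\beta_S$ minimizes (1) with $\lambda=0$ over the functions that vanish outside $S$. It knows the domain and suffers no $L^1$ shrinkage. We compare the two estimators in the norm
$$\|u\|_A^2=\|u\|_\Gamma^2+\eta\|u'\|_2^2 .$$
The rule based on $\beta$ chooses group 1 when $\langle X-\bar X,\beta\rangle>0$. With equal priors, its conditional misclassification probability is denoted by $\mathrm{err}(\beta)$, and the Bayes error by $\mathrm{err}^*$.

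### 2.3 Properties when the discriminant is a smooth function

Let $C^m$ be the Hölder class. For integer $m$, this means that the derivative of order $m-1$ is Lipschitz.

**Assumption 2.** We have $\delta=\Gamma\beta_0$, where $\beta_0$ vanishes outside $\mathcal I$ and has norm at most $C_0$ in $C^m(\mathbb R)$. The set $S=\{\beta_0\neq0\}$ consists of at most $J$ intervals, and $|S|\ge c_0>0$. For some $a\ge m$,
$$|\beta_0(t)|\ge c_0\,\mathrm{dist}(t,\mathbb R\setminus S)^a .$$

Let $\varsigma$ be the larger of $h$ and the distance between $\{\beta_0>0\}$ and $\{\beta_0<0\}$. Take $\varsigma=1$ if one of these sets is empty. We consider penalties in the range
$$L^2h^\nu\le n^{1/2}\lambda\le h^{-1/2}\varsigma^\nu, \tag{3}$$
and define
$$\Delta_n=h^{m/a}+h\,(n^{1/2}\lambda)^{-1/\nu}+h\,n\lambda^2\varsigma^{-2\nu}.$$
The three terms reflect weak signal near the boundary of $S$, fitted noise outside $S$, and shrinkage.

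**Theorem 1.** Under Assumptions 1 and 2 and the tuning (2), there is a constant $C$ with the following property. With probability tending to one, uniformly in $\beta_0$, the bounds
$$\big|\{t\in\mathcal I:\operatorname{sign}\hat\beta(t)\ne\operatorname{sign}\beta_0(t)\}\big|\le L^C\Delta_n, \tag{4}$$
$$\|\hat\beta-\hat\beta_S\|_A^2\le L^C\Delta_n/(nh) \tag{5}$$
hold simultaneously for all $\lambda$ in (3). Here $\operatorname{sign}0=0$. If $\lambda$ is a non-random sequence in (3) with $L^C\Delta_n\to0$, then
$$\mathrm{err}(\hat\beta)-\mathrm{err}^*=O_p\{(nh)^{-1}\},\qquad \mathrm{err}(\hat\beta)-\mathrm{err}(\hat\beta_S)=o_p\{(nh)^{-1}\}. \tag{6}$$

For every sign pattern, the choice $n^{1/2}\lambda=h^{\nu-\kappa}$ with $0<\kappa<1/2$ makes $\Delta_n$ polynomially small. The sharpest conclusion holds when $a=m$ and $\varsigma$ is bounded away from zero. The choice $\lambda=n^{-1/2}$ then gives
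$$|\hat S\,\triangle\,S|\le L^Ch,\qquad \|\hat\beta-\hat\beta_S\|_A^2\le L^C/n, \tag{7}$$
together with (6). So the estimator is within a nearly parametric distance of the oracle.

The next result shows that the two statistical rates, and the lower end of (3), are sharp up to logarithms.

**Theorem 2.** Suppose that Assumption 1 holds, with the tuning (2).

(a) Consider the non-negative functions in Assumption 2 with $a=m$, $c_0$ small enough and $C_0$ large enough. There is $c>0$ such that, for large $n$, every set estimator $\tilde S$ and every trained classification rule $G$ satisfy
$$\sup\mathrm{pr}\big(|\tilde S\triangle S|\ge ch\big)\ge c,\qquad \sup\mathrm{pr}\big\{\mathrm{err}(G)-\mathrm{err}^*\ge c/(nh)\big\}\ge c,$$
where the suprema are over this class. Both bounds hold when $\Gamma$ is known, and the second holds when $S$ is also known.

(b) If $n^{1/2}\lambda=o(h^\nu)$, then $|\hat S|\to1$ in probability, whatever $\delta$ is.

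**Remark 1.** Selection is measured by length. Bound (4) allows short spurious intervals far from $S$, so it does not assert recovery of the number of intervals. The choice of $\eta$ uses $\nu$ and $m$. We do not claim that (4) is optimal when $a>m$ or when the positive and negative parts touch.

### 2.4 Properties when no discriminant function exists

Control of false selection needs much less than Assumption 2.

**Assumption 3.** The mean difference is the restriction to $\mathcal I$ of a continuous function $T\beta_0$. Here $\beta_0$ is a non-zero distribution with compact support $S\subset(0,1)$.

Point masses in $\beta_0$ are points of impact. Perfect classification is possible exactly when $\beta_0\notin H^{-r}(\mathbb R)$.

Let $\tilde\beta$ minimize (1) with $(\Gamma,\delta)$ in place of $(\Gamma_n,\delta_n)$. The effective noise level is $\epsilon_\lambda=n^{-1/2}(1+\|\tilde\beta\|_\Gamma)$, and we require a non-random penalty with
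$$L^2\epsilon_\lambda\le\lambda\le L^3\epsilon_\lambda. \tag{8}$$
Such a penalty exists for large $n$, because $\tilde\beta$ is bounded and continuous as a function of $\lambda$. If $\mathrm{err}^*>0$, then $\|\tilde\beta\|_\Gamma=O(1)$ and $\lambda=L^3n^{-1/2}$ qualifies. Under perfect classification, (8) involves an unknown population quantity.

**Theorem 3.** Suppose that Assumptions 1 and 3 hold, with the tuning (2) and (8).

(a) For every compact $F\subset\mathcal I\setminus S$ and every $\kappa>0$, we have $|\hat S\cap F|\le n^\kappa h$ with probability tending to one. In particular, $|\hat S\setminus S|\to0$ in probability.

(b) We have $\sup_{t\in S}\mathrm{dist}(t,\hat S)\to0$ in probability.

(c) Suppose that $\mathrm{err}^*>0$, and that on an open interval $U$ the distribution $\beta_0$ is a nowhere vanishing function in $H^1(U)$. Then the length of the set of sign errors in $U$ tends to zero in probability.

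Consequently, $\lambda=L^3n^{-1/2}$ gives sign consistency in measure for every non-zero $\beta_0\in H^1$ supported inside $(0,1)$ for which the boundary of $\{\beta_0\ne0\}$ has measure zero.

### 2.5 Consequences for functional regression

Let $Y_i=\langle X_i,\beta_0\rangle+e_i$ for $i=1,\dots,n$. The $X_i$ are independent centred Gaussian curves, and the errors are independent of them and of each other, with a fixed non-degenerate centred normal law. Use (1) with $\delta_n=n^{-1}\sum Y_iX_i$ and $\Gamma_n=n^{-1}\sum X_i\otimes X_i$.

Under Assumptions 1 and 2, bounds (4) and (5) remain true. Indeed, $\delta_n-\Gamma_n\beta_0=\sigma Z$, where $\sigma^2=n^{-2}\sum e_i^2$ and $Z$ is a Gaussian curve with covariance $\gamma$, independent of $\sigma$. The proofs in Sections S3 and S4 apply with this $\sigma$.

## 3 Examples

Assumption 1 holds for $v(t)Y\{\phi(t)\}$, where $Y$ is a Matérn process, $v$ and $\phi$ are smooth on $\mathcal I$, $v>0$ and $\phi'>0$. This includes Brownian motion observed on $[1,2]$. For that process, every non-zero continuous $\delta$ that vanishes near both ends satisfies Assumption 3, with $\beta_0=-\delta''$.

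One may also add $K\varphi(s)\varphi(t)$ to the covariance, for any smooth compactly supported $\varphi$ and $K>0$. Suppose that the signs are separated, and take $\varphi=\operatorname{sign}\beta_0$ on $S$, with $\varphi$ large at a point outside $\bar S$. The irrepresentable condition asks that the extension of $\operatorname{sign}\beta_0$ from $S$ with least reproducing kernel norm be bounded by one. This extension tends to $\varphi$ as $K\to\infty$. The condition can therefore fail by any factor while Theorem 1 applies.

The continuous versions of Settings 1 and 3 of Park et al. (2022) have $\nu=3$ and two separated cubic B-spline bumps. We may take $m=a=3$. Then (7) gives a domain error of order $n^{-1/14}$, up to logarithms, and (6) gives an excess error of order $n^{-13/14}$. By Theorem 2, this large gap between the two rates cannot be avoided over the corresponding class.

## Supplementary material

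### S1 Preliminaries

Put $\epsilon=n^{-1/2}=h^{m+\nu+1}$. Then $\eta\le\epsilon$ and $L^C\epsilon=o(h^2)$ for every $C$. We write $\lesssim$ for inequality up to a constant, and take $n$ large. "With high probability" means with probability tending to one. All polynomials have degree at most $\bar r=\lfloor r\rfloor$.

We use the following standard facts on pseudodifferential operators (Taylor, 1981).

- An operator with symbol in $\Sigma^\theta$ maps $H^{s+\theta}$ boundedly to $H^s$.
- The symbol of a composition is the product of the symbols, up to a term one order lower.
- An operator placed between two cutoffs with separated supports is smoothing.

These statements are uniform over bounded sets of symbols. In particular, $\|u\|_\Gamma\asymp\|u\|_{(-r)}$ and $\|Tu\|_{(r)}\lesssim\|u\|_\Gamma$.

Let $A(u,v)=\langle\Gamma u,v\rangle+\eta\langle u',v'\rangle$ on $H^1(\mathcal I)$, and define $A_n$ likewise with $\Gamma_n$. Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_A$.

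Let $\phi_i=\phi\{(\cdot-t_i)/x\}$, with $x\le1$, be disjointly supported copies of a fixed smooth bump. Interpolation between integer orders gives $\|\sum a_i\phi_i\|_{(r)}^2\lesssim x^{-2\nu}\sum a_i^2$. By duality,
$$x^{2\nu}\sum_i\langle\phi_i,u\rangle^2\lesssim\|u\|_\Gamma^2. \tag{S1}$$
Take $x\asymp h$ and apply Poincaré's inequality on intervals of that length. This gives
$$\|u\|_2\lesssim h^{-r}\|u\|_A,\qquad \|u\|_\infty\lesssim h^{-\nu-1}\|u\|_A,\qquad \|f\|_*\lesssim\min(\|f\|_{(r)},h^{-r}\|f\|_2). \tag{S2}$$

Fix a sufficiently smooth, compactly supported orthonormal wavelet basis $(\psi_{jk})_{j\ge0}$, with the scaling functions included at level zero. Let $t_{jk}$ be a point in the support of $\psi_{jk}$. For the orders used below, $\|f\|_{(s)}^2\asymp\sum4^{js}f_{jk}^2$. For $\sigma$ bounded in $\Sigma^\theta$ and any fixed $N$, a sufficiently smooth basis satisfies the almost-diagonal estimate (see Meyer and Coifman, 1997)
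$$|\langle\mathrm{Op}(\sigma)\psi_{j'k'},\psi_{jk}\rangle|\lesssim2^{j\theta-N|j-j'|}\big(1+2^{\min(j,j')}|t_{jk}-t_{j'k'}|\big)^{-N}. \tag{S3}$$

Call $f$ *$K$-regular* if $f=\sum f_{jk}\psi_{jk}$ on $\mathcal I$, where the sum is over wavelets meeting $\mathcal I$ and $|f_{jk}|\le K(1+j/L)2^{-jr}$. Then $\|f\|_\infty\lesssim K$. Moreover, for every interval $Q\subset\mathcal I$ with $|Q|\ge1/n$, some polynomial $P$ satisfies
$$\sup_Q|f-P|\lesssim K|Q|^\nu. \tag{S4}$$
To see this, Taylor-expand the levels with $2^{-j}\ge|Q|$ and bound the others directly.

Let $|g|_{r,Q}$ be the $H^r(Q)$ seminorm, in Slobodeckij form if $r$ is not an integer. Its square is superadditive over disjoint intervals. By Dupont and Scott (1980) and Sobolev embedding, some polynomial $P$ satisfies
$$\sup_Q|g-P|\lesssim|Q|^\nu|g|_{r,Q}. \tag{S5}$$

Say that a random function $f$ has *size $\sigma$* if, for each $v\in L^2(\mathcal I)$, the sub-exponential norm of $\langle f,v\rangle$ is $\lesssim\sigma\|v\|_\Gamma$. Thus $\delta_n-\delta$ has size $\epsilon$. We can write $\Gamma_n=n_*^{-1}\sum_{i\le n_*}Z_i\otimes Z_i$, where $n_*=2n-2$ and the $Z_i$ are independent centred Gaussian curves with covariance $\gamma$. By Bernstein's inequality, $(\Gamma_n-\Gamma)u$ has size $\epsilon\|u\|_\Gamma$ for fixed $u$.

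**Lemma 1.** (i) If $f$ has size $\sigma$, then $E\|f\|_*^2\lesssim\sigma^2/h$, and $f$ is $CL\sigma$-regular with high probability.

(ii) With high probability, for all $u\in H^1(\mathcal I)$, the function $(\Gamma_n-\Gamma)u$ has dual norm at most $h\|u\|_A$ and is $h^{3/2}\|u\|_A$-regular.

*Proof.* Take an extension operator $\mathcal E$ from $\mathcal I$ to $\mathbb R$ that is bounded on $L^2$ and on $H^r$. The wavelet coefficients of $\mathcal Ef$ are $\langle f,v_{jk}\rangle$, where $v_{jk}=\mathcal E^*\psi_{jk}$ and $\|v_{jk}\|_\Gamma\lesssim2^{-jr}$. There are $O(2^j)$ relevant coefficients at level $j$, so a union bound gives regularity. By (S2),
$$E\|f\|_*^2\lesssim\sigma^2\sum_j2^j\min(2^j,1/h)^{2r}4^{-jr}\lesssim\sigma^2/h .$$

For (ii), let $(e_i)$ be an $A$-orthonormal basis. Part (i) gives $\sum\|e_i\|_\Gamma^2=E\|Z_1\|_*^2\lesssim1/h$. Hence
$$E\sum_{i,i'}\langle(\Gamma_n-\Gamma)e_i,e_{i'}\rangle^2\lesssim\epsilon^2h^{-2}=o(h^2),$$
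which proves the first claim. By Minkowski's inequality, $\|(\Gamma_n-\Gamma)v_{jk}\|_*$ has sub-exponential norm $\lesssim\epsilon h^{-1/2}2^{-jr}$. A union bound and $L\epsilon=o(h^2)$ prove the second claim. ∎

From now on we work on the event in (ii). The form $A_n$ is then coercive, so $\hat\beta$ exists and is unique. As in Park et al. (2022), there is a function $\hat s$ with $|\hat s|\le1$ and $\hat s\hat\beta=|\hat\beta|$ such that
$$A_n(\hat\beta,v)+\lambda\langle\hat s,v\rangle=\langle\delta_n,v\rangle\qquad\text{for all }v\in H^1(\mathcal I). \tag{S6}$$
In particular, $\hat\beta$ is continuously differentiable and $-\eta\hat\beta''=\delta_n-\Gamma_n\hat\beta-\lambda\hat s$ almost everywhere.

### S2 How sampling error produces zeros

In this section $y=Z+y_0$, where $Z$ is centred Gaussian with covariance $\gamma$. The continuous random function $y_0$ is determined by $Z|_S$ and by variables independent of $Z$.

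The first lemma is an anti-concentration bound in the spirit of Nazarov (2003) and Chernozhukov et al. (2015). Ota (2026) bounds the diameter of the set of near-maximizers under a deterministic drift. Here we need a covering bound, and then an extension to drifts that depend on the path.

**Lemma 2.** With high probability the following holds. Let $Q\subset\mathcal I$ be dyadic with $|Q|\le\mathrm{dist}(Q,S)$, and divide it into dyadic intervals $Q_i$ of equal length $x\ge1/n$. For either sign and every polynomial with $\sup_Q|P|\le n$, at most $CL^2$ indices $i$ satisfy
$$\sup_{Q_i}(\pm y-P)\ge\sup_Q(\pm y-P)-x^\nu/L .$$

*Proof.* There are polynomially many pairs $(Q,x)$. The polynomials admit an $n^{-\nu-1}$-net of polynomial cardinality. It therefore suffices to treat fixed $Q$, $x$, $P$ and sign, with tolerance $2x^\nu/L$ and failure probability $O(e^{-L^2})$. We may also restrict $i$ to one residue class modulo 3.

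Choose disjointly supported bumps $\phi_i$ that equal one on $Q_i$ and vanish outside the concentric triple of $Q_i$. They vanish on $S$. By (S1), for a small constant $c>0$, the process $Z$ has the same law as
$$Z'+cx^\nu\sum_iW_i\phi_i,$$
where $Z'$ is Gaussian and the $W_i$ are standard normal, all independent. The function $y_0$ does not depend on the $W_i$. Conditionally on everything else, the variables
$$Y_i=(cx^\nu)^{-1}\sup_{Q_i}(\pm y-P)$$
are therefore independent normals with unit variance and arbitrary means.

We may assume that there are more than $L^2$ of them. Choose $z$ with $\sum_i\mathrm{pr}(Y_i>z)=L^2$. Then $\mathrm{pr}(\max Y_i\le z)\le e^{-L^2}$. The standard normal hazard rate at $v$ is at most $1+\max(v,0)$. Treating the cases $z-EY_i\le L$ and $z-EY_i>L$ separately gives
$$\mathrm{pr}\{Y_i\ge z-2/(cL)\}\le C\,\mathrm{pr}(Y_i>z)+1/n .$$
The number of indices with $Y_i\ge z-2/(cL)$ thus has mean $O(L^2)$. By Chernoff's bound, it is $O(L^2)$ except with probability $e^{-L^2}$. ∎

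**Proposition 1.** Suppose that the event of Lemma 2 holds and that $y$ is $CL$-regular. Let $Q_0\subset\mathcal I$ be dyadic with $h\le|Q_0|\le\mathrm{dist}(Q_0,S)$. Suppose that on $Q_0$
$$-\eta\beta''=q-\lambda s,\qquad q=y-g-e,\qquad |s|\le1,\qquad s\beta=|\beta|,$$
where $\lambda>0$, $g\in H^r(Q_0)$, and $e$ is $h^{1/2}$-regular. Then
$$|\{t\in Q_0:\beta(t)\ne0\}|\le L^Ch\,\mu,\qquad \mu=1+|g|_{r,Q_0}^2+|Q_0|^\nu\int_{Q_0}|\beta| .$$
The quantities $\beta,s,g,e,\lambda$ may depend on $y$ in any way.

*Proof.* By symmetry it suffices to treat $\{\beta>0\}$. Put $\ell=|Q_0|$ and
$$K=2(\bar r+\nu+1)+2/\nu,\qquad \alpha=\frac{\nu}{(\nu+3)(K+2\nu+1)},\qquad \tau=h\,(h/\ell)^{\nu/(\nu+3)} .$$
The claim is trivial if $\ell\le hL^{4/\alpha}$, so assume otherwise. Let $B$ be the power of two with $B\le(\ell/h)^\alpha<2B$. These choices give
$$B\ge L^3,\qquad B^\nu\le h^{-1/4},\qquad \tau\ge 1/n,\qquad \tau B^{K+2\nu+1}\le h,\qquad \eta\ell^{-\nu}=\tau^{\nu+3}. \tag{S7}$$

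*Step 1: the residual is near $\lambda$ close to a selected point.* Let $W\subset Q_0$ be an interval of length $\tau$ with $\int_W|\beta|\le\ell^{-\nu}$. Test the equation against a non-negative bump of integral one supported in $W$. By (S7), for a constant $C_1$ that we take larger than 48,
$$\min_Wq\le\lambda+C_1\tau^\nu. \tag{S8}$$

If $\beta>0$ at the midpoint of $W$, then also $\max_Wq\ge\lambda-C_1\tau^\nu$. This is the non-degeneracy argument for obstacle problems (Caffarelli, 1998). If it failed, then $\eta\beta''>C_1\tau^\nu$ wherever $\beta>0$ in $W$. Move from the midpoint in a direction of non-negative slope. At distance $z$ we would have $\beta\ge C_1\tau^\nu z^2/(2\eta)$, so that $\int_W|\beta|\ge(C_1/48)\ell^{-\nu}$, a contradiction.

By continuity, such a window meets
$$F=\{t\in Q_0:|q(t)-\lambda|\le C_1\tau^\nu\}.$$
By Fubini's theorem, the midpoints whose window leaves $Q_0$, or carries mass above $\ell^{-\nu}$, have total length at most $\tau\mu$. It remains to bound the $\tau$-neighbourhood of $F$.

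*Step 2: a tree of intervals.* Divide $Q_0$ into $B$ equal children. Continue dividing while the intervals have length at least $\tau B^K$. There are at most $4/\alpha$ rounds of division. Call an interval $Q$ of the tree *light* if
$$|g|_{r,Q}\le B^{-\nu}L^{-2}\quad\text{and}\quad\int_Q|\beta|\le\ell^{-\nu}.$$
Each generation contains at most $B^{2\nu}L^4\mu$ intervals that are not light.

*Step 3: $F$ meets $O(L^2)$ children of a light interval.* Let $Q$ be light with $|Q|\ge\tau B^K$. Put $x=|Q|/B$ and $\theta=x^\nu L^{-2}$. Then $\tau^\nu\le\theta$. By (S4), (S5) and (S7), some polynomial $P$ satisfies
$$q-\lambda=y-P+O(\theta)\quad\text{on }Q. \tag{S9}$$

We may assume that $F$ meets more than $2\bar r+2$ children. Then $F\cap Q$ contains $\bar r+1$ points at mutual distance at least $x$, and $y-P=O(\theta)$ at these points. By (S4), $y-P$ is within $O(L|Q|^\nu)$ of a polynomial on $Q$. Lagrange interpolation therefore gives
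$$\sup_Q|y-P|\lesssim LB^{\bar r}|Q|^\nu .$$
In particular, $\sup_Q|P|\le n$.

Let $W\subset Q$ have length $\tau$. Enclose it in a subinterval of $Q$ of length $(\tau|Q|)^{1/2}$. Apply (S4) there, and then Markov's inequality for the derivative of a polynomial. The oscillation of $y-P$ on $W$ is at most a constant times
$$L|Q|^\nu\big\{(\tau/|Q|)^{\nu/2}+B^{\bar r}(\tau/|Q|)^{1/2}\big\}\le2L|Q|^\nu B^{-\nu-1}\le2\theta .$$
Together with (S8) and (S9), this shows that $y-P\le C\theta$ throughout $Q$. On each child that meets $F$, the supremum of $y-P$ is at least $-C\theta$. Since $2C\theta\le x^\nu/L$, Lemma 2 proves the claim of this step.

*Step 4: counting.* If $F$ meets $N_i$ intervals of generation $i$, then
$$N_{i+1}\le CL^2N_i+B^{2\nu+1}L^4\mu .$$
The number of generations is bounded. So $F$ is covered by at most $L^CB^{2\nu+1}\mu$ intervals of length less than $\tau B^K$. By (S7), their $\tau$-neighbourhoods have total length at most $L^Ch\mu$. ∎

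### S3 An approximate solution with the correct signs

We now work under Assumption 2. We construct a pair that nearly satisfies (S6), an approximate form of the primal–dual witness of Wainwright (2009).

Put $d(t)=\mathrm{dist}(t,S)$ and $\rho=(L^2h^m)^{1/a}\ge h$. Discard the components of $S$ shorter than $3\rho$, and remove length $\rho$ from both ends of the others. Call the resulting open set $S'$. Then $|S\setminus S'|\lesssim\rho$, and $|\beta_0|\ge c_0L^2h^m$ on $S'$. Let $V$ consist of the functions in $H^1(\mathcal I)$ that vanish outside $S'$.

**Lemma 3.** There is a non-random $b\in V$ such that $\|b\|_\infty\lesssim h^m$, $\|b\|_A^2\lesssim\epsilon^2/h$, and $\Gamma b$ is $C\epsilon$-regular. Moreover, the functional
$$R_1(v)=A(b,v)+\eta\langle\beta_0',v'\rangle$$
satisfies $\|R_1\|_*^2\lesssim\epsilon^2(L+\rho/h)$.

*Proof.* Let $\theta=m+\nu+1\le2r+2$, so that $h^\theta=\epsilon$. Put
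$$\sigma=\frac{\eta\omega^2}{p+\eta\omega^2},\qquad \tilde b=-\mathrm{Op}(\sigma)\beta_0 .$$
The denominator is comparable to $(1+|\omega|)^{-2r}+\eta(1+|\omega|)^2$. Differentiation shows that, uniformly in $n$, the symbols $\sigma$, $\sigma/\epsilon$ and $\eta(1-\sigma)/\epsilon$ are bounded in $\Sigma^0$, $\Sigma^\theta$ and $\Sigma^{\theta-2r-2}$ respectively.

In $T\tilde b-\eta(\beta_0+\tilde b)''$ the leading symbols cancel, since $-p\sigma+\eta\omega^2(1-\sigma)=0$. The remainder is $\epsilon$ times an operator with symbol bounded in $\Sigma^{\theta-2r-1}$, applied to $\beta_0$. Hence
$$\|T\tilde b-\eta(\beta_0+\tilde b)''\|_{(r)}\lesssim\epsilon\|\beta_0\|_{(m-1/2)}\lesssim\epsilon. \tag{S10}$$

The wavelet coefficients of $\beta_0$ are $O(2^{-j(m+1/2)})$, and vanish unless the wavelet meets $S$. Applying (S3) with orders $0$ and $\theta$ gives
$$|\tilde b_{jk}|\lesssim c_j\{1+2^jd(t_{jk})\}^{-1},\qquad c_j=\min\{2^{-j(m+1/2)},\epsilon2^{jr}\}.$$
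The two terms in $c_j$ agree when $2^{-j}=h$.

Let $b$ retain the terms of $\tilde b$ whose wavelets are supported in $S'$. Summing geometric series, with $m>1$, gives the stated bounds on $\|b\|_\infty$ and $\|b\|_A$, and also $\|\tilde b'\|_\infty\lesssim h^{m-1}$. Estimate (S3) for $T$ gives the regularity of $\Gamma b$. The discarded part satisfies
$$\|\tilde b-b\|_{(-r)}^2+\eta\|\tilde b-b\|_{(1)}^2\lesssim\sum_j(4^{-jr}+\eta4^j)c_j^2(1+2^j\rho)\lesssim\epsilon^2(L+\rho/h).$$

We may therefore replace $b$ by $\tilde b$ in $R_1$, reading $\Gamma b$ as $Tb$. Integrate by parts on $\mathcal I$ and use (S10). By (S2), the boundary terms are $\lesssim\eta h^{m-1}h^{-\nu-1}\|v\|_A=\epsilon\|v\|_A$. ∎

The noise $\xi=\delta_n-\Gamma_n\beta_0$ has size $\epsilon$. Define $w\in V$ by
$$A(w,v)=\langle\xi,v\rangle\quad\text{for all }v\in V,$$
and put $y_1=\xi-\Gamma w$. The function $w$ depends on $\xi$ only through $\xi|_S$.

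**Lemma 4.** We have $E\|w\|_A^2\lesssim\epsilon^2/h$. With high probability, $\|w\|_\infty\lesssim Lh^m$, the function $y_1$ is $CL\epsilon$-regular, and $|y_1|\lesssim L\epsilon h^\nu$ on $S'$. On the same event,
$$\langle\xi,v\rangle-A(w,v)=\int_{\mathcal I\setminus S'}y_1v+R_2(v),\qquad\|R_2\|_*\lesssim L\epsilon .$$

*Proof.* The first claim follows from $\|w\|_A\le\|\xi\|_*$. It implies $\|w'\|_2\le1$ with high probability. By (S2), $w(t)=\langle\xi,k_t\rangle$ for a non-random $k_t\in V$ with $\|k_t\|_A\lesssim h^{-\nu-1}$. So $w(t)$ has sub-exponential norm $\lesssim h^m$. A union bound on a grid of mesh $1/n$ bounds $\|w\|_\infty$.

For $v\in L^2(\mathcal I)$, define $Gv\in V$ by $A(Gv,\cdot)=\langle\Gamma v,\cdot\rangle$ on $V$. Then $\|Gv\|_\Gamma\le\|v\|_\Gamma$ and $\langle y_1,v\rangle=\langle\xi,v-Gv\rangle$. Thus $y_1$ has size $\epsilon$, and Lemma 1 gives its regularity.

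On $S'$ we have $y_1=-\eta w''$. Take any subinterval of $S'$ of length $h$, and rescale it to unit length. Test $y_1$ against a fixed non-negative bump multiplied by each monomial of degree at most $\bar r$. Two integrations by parts bound the results by $C\eta h^{-2}\|w\|_\infty\lesssim L\epsilon h^\nu$. The polynomial in (S4) is therefore $O(L\epsilon h^\nu)$ there, and so is $y_1$.

It follows that $|w''|\lesssim Lh^{m-2}$ and $|w'|\lesssim Lh^{m-1}$ on $S'$. Now integrate $A(w,v)$ by parts on each component of $S'$. The boundary terms form $R_2$, and (S2) bounds them. ∎

Put
$$D=\min\{1,(\lambda L^{-2}\epsilon^{-1})^{1/\nu}\},\qquad \pi(t)=\min\{d(t),D\}^\nu\,1\{d(t)\ge h\}.$$
By (3), $D\ge h$. The next lemma absorbs most of the noise outside $S$ into a subgradient. The use of smooth subgradients follows Koltchinskii and Minsker (2014).

**Lemma 5.** On the event of Lemma 4, for every $\lambda$ in (3), there is a function $s^*$ that equals $\operatorname{sign}\beta_0$ on $S$ and satisfies $\lambda(1-|s^*|)\ge\epsilon\pi$. It has the form $s^*=s_0+f_1/\lambda$, where $f_1=0$ on $S$ and
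$$\lambda^2\|s_0\|_*^2+\|y_11_{\mathcal I\setminus S'}-f_1\|_*^2\le L^C\epsilon^2\Delta_n/h .$$

*Proof.* Extend $y_1$ to $\mathbb R$ by its wavelet series, and put $f=y_11_{\mathbb R\setminus S'}$. By Lemma 4, $f=y_1+O(L\epsilon h^\nu)$ uniformly. Hence $|f_{jk}|\lesssim L\epsilon2^{-jr}$ at the coarse levels, those with $2^{-j}>h$. Wavelet projections are bounded on $L^\infty$, so the remaining fine part $f^\sharp$ is $O(L\epsilon h^\nu)$. It vanishes at points of $S'$ farther than $Ch$ from the boundary of $S'$.

Let $f_1$ be the sum of $f^\sharp1\{d\ge h\}$ and those coarse terms for which $2^{-j}\le D$ and the support of $\psi_{jk}$ is at distance at least $2^{-j}$ from $S$. Summing over levels gives
$$|f_1|\lesssim L\epsilon\pi. \tag{S11}$$

Wavelets supported in $S'$ have zero coefficient. So $f-f_1$ contains $O(D^{-1}+L+\rho/h)$ non-zero coarse terms, each contributing $O(L^2\epsilon^2)$ to the squared $H^r$ norm. The rest of $f-f_1$ is $O(L\epsilon h^\nu)$ and is supported on a set of length $O(\rho)$. By (S2),
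$$\|f-f_1\|_*^2\lesssim L^2\epsilon^2(D^{-1}+L+\rho/h)\le L^C\epsilon^2\Delta_n/h .$$

It remains to find $s_0$, equal to $\operatorname{sign}\beta_0$ on $S$, with
$$\lambda(1-|s_0|)\gtrsim L^2\epsilon\pi,\qquad\lambda\|s_0\|_*\lesssim L^3\epsilon+\lambda\varsigma^{-\nu}. \tag{S12}$$
If $\varsigma=h$, take $s_0=\operatorname{sign}\beta_0$. Mollifying at scale $h$ and using (S2) gives $\|s_0\|_*\lesssim h^{-\nu}$, so (S12) holds.

Suppose that $\varsigma>h$. For $x\le1$, mollify the indicators of small neighbourhoods of $\{\beta_0>0\}$ and $\{\beta_0<0\}$, and take their difference. This gives a function $s_x$ such that
$$|s_x|\le1,\qquad s_x=\operatorname{sign}\beta_0\text{ on }S,\qquad s_x=0\text{ on }\{d\ge x\},\qquad \|s_x\|_{(r)}\lesssim x^{-\nu}+\varsigma^{-\nu}.$$
For each $x=D2^{-i}\ge h/2$ with $i\ge0$, give $s_x$ the weight $(1-2^{-\nu})L^2\epsilon x^\nu/\lambda$. These weights sum to at most one. Give the remaining weight to $s_D$, and let $s_0$ be the resulting convex combination.

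If $d(t)\ge h$, one of these scales satisfies $\min\{d(t),D\}/2<x\le\min\{d(t),D\}$, and the corresponding $s_x$ vanishes at $t$. This proves the first part of (S12). The second follows because there are $O(L)$ scales and $\lambda D^{-\nu}=\max(\lambda,L^2\epsilon)$. Finally, (S11) and (S12) give $\lambda(1-|s^*|)\ge\epsilon\pi$ for large $n$. ∎

### S4 Proof of Theorem 1

None of the random events used in this proof depends on $\lambda$.

*Distance to the approximate solution.* Put $\beta^*=\beta_0+b+w$. By Lemmas 3 and 4, $\beta^*$ has the same sign as $\beta_0$ everywhere, and $|\beta^*|\ge h^m$ on $S'$. Define
$$R(v)=\langle\delta_n-\lambda s^*,v\rangle-A_n(\beta^*,v).$$
Expanding the definitions gives
$$R=(y_11_{\mathcal I\setminus S'}-f_1)+R_2-R_1-\lambda s_0-(\Gamma_n-\Gamma)(b+w).$$
With high probability $\|b+w\|_A\le L\epsilon h^{-1/2}$, so the last term has dual norm at most $\epsilon$ by Lemma 1. Therefore $\|R\|_*^2\le L^C\epsilon^2\Delta_n/h$.

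Let $u=\hat\beta-\beta^*$. By (S6),
$$A_n(u,u)+\lambda\langle\hat s-s^*,u\rangle=R(u).$$
The product $(\hat s-s^*)u$ is non-negative everywhere, and is at least $(1-|s^*|)|\hat\beta|$ outside $S$. It follows that
$$\|u\|_A^2+\epsilon\int\pi|\hat\beta|\le L^C\epsilon^2\Delta_n/h. \tag{S13}$$

*The oracle bound.* The function $v=\hat\beta_S-\beta^*$ vanishes outside $S$. The normal equations for $\hat\beta_S$ give $A_n(v,v)=R(v)+\lambda\langle s_0,v\rangle$. By Lemma 5, $\|v\|_A^2\le L^C\epsilon^2\Delta_n/h$. Together with (S13), this proves (5).

*Sign errors in $S$.* A sign error in $S'$ requires $|u|\ge h^m$. By (S2) and (S13), the errors in $S$ have length at most
$$C\rho+h^{-2m}\|u\|_2^2\le L^C\Delta_n .$$

*Sign errors outside $S$.* Write
$$\delta_n-\Gamma_n\hat\beta=(y_1-\Gamma b)-\Gamma u-(\Gamma_n-\Gamma)(b+w+u).$$
Divide the differential equation for $\hat\beta$ by $\sigma=2^{1/2}\epsilon$, and call the three resulting terms $y$, $g$ and $e$.

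The function $y$ is $CL$-regular. It has the form required in Section S2, with $Z=(\delta_n-\delta)/\sigma$, because $\Gamma_n$ is independent of $Z$ and $w$ depends only on $\xi|_S$. Since $\Delta_n\le3$, Lemma 1 and (S13) show that $e$ is $L^Ch$-regular, and hence $h^{1/2}$-regular. Proposition 1 therefore applies to $\hat\beta/\sigma$.

Consider the maximal dyadic intervals $Q\subset\mathcal I$ with $|Q|\le\min\{D,\mathrm{dist}(Q,S)\}$, and keep those with $|Q|\ge h$. There are $O(L+1/D)$ of them. They cover $\mathcal I\setminus S$ apart from a set of length $O(h/D)$, and $\pi\ge|Q|^\nu$ on each. Summing Proposition 1 over these intervals and using (S13),
$$|\hat S\setminus S|\le L^Ch\Big\{D^{-1}+\epsilon^{-2}\|u\|_A^2+\epsilon^{-1}\int\pi|\hat\beta|\Big\}\le L^C\Delta_n .$$
This proves (4).

*Classification.* Let $\beta$ be either estimator, and let $\vartheta(\beta)$ be its angle to $\beta_0$ in the inner product given by $\Gamma$. Put $z=\langle\bar X-E\bar X,\beta\rangle/\|\beta\|_\Gamma$. By independence, $z=O_p(\epsilon)$. The error is an even function of $z$ with bounded second derivative, so
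$$\mathrm{err}(\beta)=1-\Phi\{\tfrac12\|\beta_0\|_\Gamma\cos\vartheta(\beta)\}+O_p(1/n).$$
Assumption 2 bounds $\|\beta_0\|_\Gamma$ away from zero and infinity. By Lemmas 3 and 4, (S13) and (5), both angles are $O_p\{(nh)^{-1/2}\}$. By (5), their difference is $o_p\{(nh)^{-1/2}\}$. Since $\mathrm{err}^*=1-\Phi(\|\beta_0\|_\Gamma/2)$, this proves (6). ∎

### S5 Proof of Theorem 2

For (a) we use the two-point and Fano methods (Tsybakov, 2009). Take group means $\pm\Gamma\beta/2$. The Kullback–Leibler divergence between the training laws for $\beta$ and $\bar\beta$ is $n\|\beta-\bar\beta\|_\Gamma^2/4$. Fix $\beta_1$ that is positive and smooth on $(1/4,3/4)$, zero elsewhere, and equal near each endpoint to the $m$th power of the distance to that endpoint.

*The domain.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Start from the function $\{(z+1)_+^m-z_+^m\}\chi(z)$. Cancel its moments of order at most $\bar r$ by adding a smooth function supported in $[N,2N]$, with supremum $O(1/N)$. For large fixed $N$, the result $\varphi$ satisfies $z_+^m+\varphi(z)\gtrsim(z+1)_+^m$.

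With $x=ch$, the function
$$\beta_2=\beta_1+x^m\varphi\{(\cdot-1/4)/x\}$$
belongs to the class and has domain $(1/4-x,3/4)$. The vanishing moments give $\|\beta_2-\beta_1\|_\Gamma^2\lesssim x^{2m+2r+1}$. So the divergence is small for small $c$, while the two domains differ in length by $ch$. This proves the first bound.

*Classification.* Choose $j$ with $2^{-j}\asymp h$. Consider the functions
$$\beta_1+c2^{-j(m+1/2)}\sum_k a_k\psi_{jk},\qquad a_k\in\{0,1\},$$
using only wavelets supported in $[0.4,0.6]$. They belong to the class and share one domain. The Varshamov–Gilbert bound gives a subfamily of logarithmic cardinality $\gtrsim1/h$, with pairwise squared $\Gamma$-distances of order $c^2/(nh)$. For small $c$, Fano's inequality shows that no test identifies the true member with error probability near zero.

Any two members $\beta,\bar\beta$ agree and are positive on $(1/4,0.4)$. Testing against a fixed bump there gives $|1-z|\lesssim\|\beta-z\bar\beta\|_\Gamma$ for every real $z$. Hence their angle $\vartheta$ satisfies $\vartheta\gtrsim\|\beta-\bar\beta\|_\Gamma$.

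We pass from testing to excess risk as in Cai and Zhang (2019). Let $Z$ be centred Gaussian with covariance $\gamma$. The two group densities with respect to its law are $\exp(\pm\langle Z,\beta\rangle/2-\|\beta\|_\Gamma^2/8)$. So the excess risk of a rule is at least a constant times the expectation of $|\langle Z,\beta\rangle|$ over the set where it disagrees with the Bayes rule. Its excess risks under $\beta$ and $\bar\beta$ therefore sum to at least a constant times
$$E\big[\min(|\langle Z,\beta\rangle|,|\langle Z,\bar\beta\rangle|)\,1\{\langle Z,\beta\rangle\langle Z,\bar\beta\rangle<0\}\big]\gtrsim\vartheta^2\gtrsim c^2/(nh).$$
The first inequality follows by polar coordinates in the plane. A rule whose excess risk is a sufficiently small multiple of $1/(nh)$ would thus identify the true member. This proves the second bound.

*Part (b).* Let $\hat\beta^0$ be the estimator with $\lambda=0$, and condition on $\Gamma_n$ in the event of Lemma 1(ii). Then $\hat\beta^0(t)=\langle\delta_n,k_t\rangle$, where $A_n(k_t,v)=v(t)$ for all $v$ and $\|k_t\|_A\lesssim h^{-\nu-1}$.

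For $t\in[h,1-h]$, choose a smooth bump $v$ supported in $[t-h,t+h]$, with $v(t)=1$ and vanishing moments up to order $\bar r$. Then $\|v\|_A+\eta\|v''\|_{(r)}\lesssim h^{\nu+1}$, and
$$1=\langle\Gamma k_t,v\rangle-\eta\langle k_t,v''\rangle+O(h)\lesssim h^{\nu+1}\|k_t\|_\Gamma+h .$$
So $\hat\beta^0(t)$ is conditionally normal with standard deviation $\gtrsim\epsilon h^{-\nu-1}=h^m$. The set $\{|\hat\beta^0|\le\kappa h^m\}$ therefore has expected length $O(\kappa+h)$ for each $\kappa>0$.

On the other hand, (S6) and (S2) give $\|\hat\beta-\hat\beta^0\|_2\lesssim\lambda h^{-2r}=o(h^m)$. The zero set of $\hat\beta$ thus has length $o_p(1)$. ∎

### S6 Proof of Theorem 3

The proof replaces the approximate solution by an interior energy estimate of Caccioppoli type. Constants may now depend on $\beta_0$ and on fixed cutoffs.

*Step 1: the equation.* We have $\|\tilde\beta\|_A\le\|\delta\|_*\lesssim h^{-r}$, so $\lambda\lesssim L^3h^{m+1/2}$. In this section let
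$$\xi=\delta_n-\delta-(\Gamma_n-\Gamma)\tilde\beta,$$
which has size $\epsilon_\lambda$. Subtracting the optimality equations for $\hat\beta$ and $\tilde\beta$ gives, with high probability,
$$\|\hat\beta-\tilde\beta\|_A\le2\|\xi\|_*\le L\epsilon_\lambda h^{-1/2}.$$
By Lemma 1, $e=(\Gamma_n-\Gamma)(\hat\beta-\tilde\beta)$ is $L\epsilon_\lambda h$-regular, and $\|\xi-e\|_\infty\le\lambda/2$. Since $\eta\le\epsilon$, we also have $\eta\|\hat\beta\|_\Gamma\lesssim\lambda$.

Put $u=\hat\beta-\beta_0$ and $g=Tu$ on $\mathbb R$. Equation (S6) is the weak form of
$$g-\eta\hat\beta''+\lambda\hat s=\xi-e\quad\text{on }\mathcal I. \tag{S14}$$
For each fixed $\zeta\in C_c^\infty(0,1)$, it implies
$$\|\zeta g\|_{(-r-2)}\lesssim\lambda. \tag{S15}$$

*Step 2: energy away from $S$.* Choose smooth cutoffs $\chi_0,\chi_1,\dots$ on $\mathbb R$ with values in $[0,1]$, each vanishing near $S$. Let $\chi_0=1$ outside a prescribed small neighbourhood of $S$, and let $\chi_{i+1}=1$ near the support of $\chi_i$. Take $\zeta\in C_c^\infty(0,1)$ equal to one near the support of $1-\chi_0$. Define
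$$M_i=\lambda^{-2}\Big\{\|\chi_ig\|_{(r)}^2+\|\chi_i\hat\beta\|_A^2+\lambda\int\chi_i^2|\hat\beta|\Big\}.$$
The function $\chi_iT\beta_0$ is smooth and rapidly decreasing, and $\|\hat\beta\|_A\lesssim h^{-r}$. So $M_i\le n^2$ for each fixed $i$ and large $n$.

Write $\chi=\chi_i$, and test (S6) against $\chi^2\hat\beta=\chi^2u$. By (S2),
$$\langle\chi g,\chi u\rangle+\eta\|(\chi\hat\beta)'\|_2^2+\frac\lambda2\int\chi^2|\hat\beta|\le\eta\|\chi'\hat\beta\|_2^2\lesssim h^2\lambda^2M_{i+1}. \tag{S16}$$

The operator $T:H^{-r}\to H^r$ is invertible. By spectral invariance (Beals, 1977), its inverse $\Lambda$ has a symbol in $\Sigma^{2r}$. Also $\langle\Lambda v,v\rangle\gtrsim\|v\|_{(r)}^2$. With $[\chi,\Lambda]=\chi\Lambda-\Lambda\chi$, we have
$$\chi u=\Lambda\chi g+z_1+z_2,\qquad z_1=[\chi,\Lambda]\zeta g,\qquad z_2=(\chi-1)\Lambda(1-\zeta)\chi g .$$

The commutator has order $2r-1$, and $[\chi,\Lambda](1-\chi_{i+1})$ is smoothing. Put $\theta=(2r+1)/(2r+2)<1$. By (S15) and interpolation,
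$$\|z_1\|_{(-r)}\lesssim\|\chi_{i+1}\zeta g\|_{(r-1)}+\lambda\lesssim\lambda(1+M_{i+1}^{\theta/2}).$$
The operator defining $z_2$ is smoothing, so $\|z_2\|_{(r+2)}\lesssim\|\chi g\|_{(r)}$. Since $\zeta=1$ on the support of $z_2$, (S15) gives $|\langle\chi g,z_2\rangle|\lesssim\lambda\|\chi g\|_{(r)}$.

Insert these bounds into (S16), and use $\|\chi\hat\beta\|_\Gamma\lesssim\|\chi g\|_{(r)}+\|z_1\|_{(-r)}$. The result is
$$M_i\lesssim1+M_{i+1}^\theta+h^2M_{i+1}. \tag{S17}$$
Starting from the polynomial bound, a fixed number of iterations gives $M_0\le n^\kappa$, for any prescribed $\kappa>0$.

*Step 3: part (b).* Step 2 and (S15) give $\|g\|_{(-r-2)}\lesssim n^\kappa\lambda$. Applying $\Lambda$, with $\kappa$ small,
$$\|\hat\beta-\beta_0\|_{(-3r-2)}\lesssim n^\kappa\lambda\to0. \tag{S18}$$
Every open interval meeting $S$ supports a test function on which $\beta_0$ does not vanish. With high probability it therefore meets $\hat S$. Compactness of $S$ proves (b).

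*Step 4: part (a).* We first put $\xi$ in Gaussian form. If $\tilde\beta=0$, it is already Gaussian. Otherwise let
$$\phi=\Gamma\tilde\beta/\|\tilde\beta\|_\Gamma,\qquad U_i=\langle Z_i,\tilde\beta\rangle,\qquad Z_i'=Z_i+(W_i-U_i/\|\tilde\beta\|_\Gamma)\phi,$$
where the $W_i$ are auxiliary independent standard normals. The $Z_i'$ have covariance $\gamma$ and are independent of the $U_i$. Hence
$$\xi=\Big(\delta_n-\delta-n_*^{-1}\sum U_iZ_i'\Big)+z\phi=\sigma Z+z\phi .$$
Here $Z$ is centred Gaussian with covariance $\gamma$, the scalar $z$ is $O_p(\epsilon_\lambda)$, and $\phi$ is bounded in $H^r(\mathcal I)$. With high probability, $\sigma^2=2/n+n_*^{-2}\sum U_i^2\asymp\epsilon_\lambda^2$.

Cover $F$ by finitely many dyadic intervals $Q$ with $|Q|\le\mathrm{dist}(Q,S)$, and choose $\chi_0=1$ on them. Divide (S14) by $\sigma$. Apply Proposition 1 with $y=Z$, and with $(g-z\phi)/\sigma$ and $e/\sigma$ as the other two terms. By (8) and Step 2, $\mu\le L^Cn^\kappa$. Since $\kappa$ is arbitrary, the first claim follows. Exhausting $\mathcal I\setminus S$ by compact sets gives the second.

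*Step 5: part (c).* Now $\epsilon_\lambda\asymp\epsilon$. Suppose that $\beta_0>0$ on $U$; the other case is symmetric. Then $\hat su\ge u$ on $U$. Take nested cutoffs $\chi_i\in C_c^\infty(U)$, write $\chi=\chi_i$, and test (S6) against $\chi^2u$. This gives
$$\|\chi u\|_A^2\le\langle\xi-e-\lambda,\chi^2u\rangle-\eta\langle\beta_0',(\chi^2u)'\rangle-\langle[\chi,T]u,\chi u\rangle+\eta\|\chi'u\|_2^2 .$$

Since $m>1$, we have $\|\xi-e\|_*+n^\kappa\lambda\le\eta^{1/2}$ for small $\kappa$. The first two terms on the right are therefore $O(\eta^{1/2}\|\chi u\|_A)$. For the third,
$$\|[\chi,T]u\|_{(r)}\lesssim\|\chi_{i+1}u\|_{(-r-1)}+\|u\|_{(-3r-2)}.$$
By (S18), interpolation and (S2), the quantities $\|\chi_iu\|_A^2/\eta$ satisfy (S17). They are polynomially bounded, so the same iteration applies and gives
$$\|\chi_0u\|_2\lesssim n^\kappa h^{-r}\eta^{1/2}=n^\kappa h\to0 .$$
On each compact subset of $U$, the function $\beta_0$ is bounded away from zero. This proves (c). ∎
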